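\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{Strongly unimodal feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is strongly unimodal if its response to every single-peaked input is single-peaked. We give exact conditions for this property in two classes of scalar nonlinear feedback loops. A Lur'e system with a linear time-invariant (LTI) forward path, a $C^1$ nonlinearity of bounded slope and an externally positive feedback filter is strongly unimodal at every operating point if and only if the two linear loops at the extreme slopes have log-concave impulse responses. Hence the analogue of Kalman's conjecture is true for unimodality. Next, consider a cascade of finite-dimensional strongly unimodal LTI systems, without cancellations, and monotone nonlinearities with given slope bounds. Negative feedback preserves strong unimodality for all such nonlinearities exactly when the linear loop of maximal gain has a real pole between the two dominant open-loop poles. Both results extend to inputs with any given number of extrema, the second under correspondingly stronger positivity assumptions on the blocks.
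\end{abstract}

\section{Introduction}

Positivity often turns a hard question about a family of systems into an easy question about one of them. The stability radius of a positive system, for instance, is determined by a static gain \cite{SH}. Total positivity \cite{Karlin} refines positivity by counting sign changes, and it has become a tool for the analysis of both linear and nonlinear dynamics \cite{MS,WM,GS22}.

Grussler and Sepulchre \cite{GS19} introduced the first input-output property in this hierarchy beyond positivity. They call a system \emph{strongly unimodal} if it sends unimodal inputs to unimodal outputs. By Ibragimov's theorem \cite{Ibr}, an LTI system has this property exactly when its impulse response is log-concave. They showed that such systems have two dominant real poles, that cascades of them with monotone static nonlinearities are strongly unimodal, and that parallel interconnections need not be. Their sequel \cite{GS22} treats $k$-positive LTI systems, which diminish up to $k-1$ sign changes, and leaves feedback interconnections as an open direction. The question matters because the amplifiers, neurons and biochemical pathways that motivate the theory typically contain nonlinear feedback.

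This paper gives necessary and sufficient conditions for two classes of scalar continuous-time loops, driven from rest by continuous inputs. The first is the Lur'e system
\[
y=g*\big(u-h*f(y)\big),
\]
where $h\ge0$ and $f$ has a bounded continuous derivative. We assume neither that $g$ is positive, stable or finite-dimensional, nor that $f$ is monotone. Theorem~\ref{thm:kalman} states that the loop is strongly unimodal at every operating point if and only if all its linearizations are, and that only the two extreme ones need to be checked. Kalman conjectured that the constant gains in the slope range also decide stability \cite{Kalman}, which is false from order four on \cite{Bar}. For variation diminishing the principle holds at every order $k$.

The second class consists of the nonlinear cascades of \cite{GS19}, with rational blocks and no cancellations, closed by monotone inhibitory and excitatory feedback. Theorem~\ref{thm:locus} decides whether all loops with given slope bounds diminish variation, by means of at most $k$ inequalities on the real axis. The blocks must be $k$-positive, and $(k+1)$-positive for one of the two feedback signs. For unimodality under negative feedback a single condition remains: the dominant root locus must not have left the real axis. Along the root locus, the necessary pole condition of \cite{GS19} thus becomes sufficient, also for the nonlinear loop.

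The compound systems of \cite{GS19,GS22} depend nonlinearly on the feedback. We use instead the inverse system, on which feedback acts additively. In discrete time and in the non-degenerate case, $k$-positivity turns out to be equivalent to maximum principles for $k$ families of boundary value problems for the inverse. These can be compared entrywise, and their Green's matrices are submultiplicative along cascades.

The closest earlier results concern the extreme orders. For static feedback around the inverse of a differential operator, the case $k=\infty$ of Theorem~\ref{thm:two} is essentially the Kondrat'ev--Levin comparison theorem for disconjugacy \cite{Levin,Coppel}. The link between non-oscillation and signs of Green's functions comes from that theory; see \cite{ABBD} for delay equations. For matrices, the interval property that we prove is Kuttler's theorem \cite{Kut} when $k=1$. When $k$ is the size of the matrix, it is contained in the theorem of Adm and Garloff \cite{AG}. Renewal theory provides results for linear loops: log-convexity survives static positive feedback \cite{dBE}, and log-concave tails survive the reverse operation \cite{Yu}. Sra \cite{Sra} recently gave a sufficient condition for a signed perturbation of a cascade of lags to be $k$-positive. Work on variation diminishing in Lur'e loops \cite{G25,TGC} has addressed unforced periodic solutions, while dominance theory \cite{MFS} uses frequency conditions on shifted axes to restrict attractors. We know of no earlier exact criterion of finite order $k\ge2$ for the forced response of such general nonlinear loops.

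Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:su} defines the system properties. Section~\ref{sec:bvp} presents the boundary value characterization. The main results follow in Sections~\ref{sec:lure} and~\ref{sec:cascade}, and Section~\ref{sec:conc} concludes. All proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Signals belong to the space $\X$ of continuous functions $\R\to\R$ that vanish on $(-\infty,0]$. We write $v^\pm=\max(\pm v,0)$. A \emph{kernel} is a nonzero function $g$ on $[0,\infty)$ with $e^{-ct}g\in L_1$ for some $c$. A \emph{filter} is a nonnegative measure $h$ on $[0,\infty)$ with $\int e^{-ct}dh<\infty$ for some $c$. The Dirac mass $\delta_\tau$ is a delay, and $\delta_0$ is the identity. The Laplace transforms of $g,h,r$ are denoted by $G,H,R$. For real $\sigma$, $H(\sigma)=\int e^{-\sigma t}dh\in[0,\infty]$, whereas a rational $G$ is understood on all of $\mathbb C$. For a sequence $a$ we put $\hat a(z)=\sum_l a_lz^l$.

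A signal $v$ belongs to $\C_j$ if there are $0=t_0\le t_1\le\dots\le t_j=\infty$ such that $(-1)^{i-1}v\ge0$ on $(t_{i-1},t_i)$ for each $i$. Equivalently, there are no $s_1<\dots<s_j$ with $(-1)^iv(s_i)>0$ for all $i$. The second form also defines $\C_j$ for vectors. A signal belongs to $\U_j$ if, instead, $(-1)^{i-1}v$ is nondecreasing on $(t_{i-1},t_i)$. Thus $\U_1$ consists of the nondecreasing signals and $\U_2$ of the unimodal ones. All these sets are closed in $\X$ under pointwise limits.

Matrix inequalities are entrywise, and $\rho$ is the spectral radius. The submatrix with rows $I$ and columns $J$, both in increasing order, is $B[I,J]$. A \emph{window} is a finite interval of integers. A \emph{triangular} matrix is indexed by a window, is lower triangular, and has a positive diagonal. A doubly infinite matrix is said to have a property if its sections on all windows have it. For triangular matrices, taking sections commutes with products and inverses.

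\subsection{$k$-positive matrices}

A matrix is \emph{$k$-positive} if all its minors of order at most $k$ are nonnegative. The following facts are classical.

\begin{prop}[\cite{Karlin,Pinkus,Whitney,Cryer}]\label{prop:facts}\leavevmode
\begin{enumerate}
\item[(a)] A matrix is $k$-positive if and only if it maps $\C_j$ into $\C_j$ for all $j\le k$.
\item[(b)] Products and direct sums of $k$-positive matrices are $k$-positive. Each $k$-positive matrix is a limit of matrices whose minors of order at most $k$ are positive.
\item[(c)] If all minors of a triangular matrix that use an initial segment of the columns are nonnegative, then all its minors are nonnegative.
\item[(d)] Let $a<b<c$ be rows outside $I$, and let $J'\subset J$ with $|J|=|J'|+1=|I|+2$. Put $[ab]=\det B[I\cup\{a,b\},J]$ and $[a]=\det B[I\cup\{a\},J']$. Then
\begin{equation}\label{eq:three}
[ac]\,[b]=[ab]\,[c]+[bc]\,[a].
\end{equation}
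\end{enumerate}
\end{prop}

\section{Strongly unimodal systems of order $k$}\label{sec:su}

\begin{defn}
A causal system $\N:\X\to\X$ is
\begin{enumerate}
\item \emph{strongly unimodal} if $\N\,\U_2\subset\U_2$;
\item \emph{strongly unimodal of order $k$} if $\N\,\U_j\subset\U_j$ for all $j\le k$;
\item \emph{incrementally $k$-positive} if $u-\tilde u\in\C_j$ implies $\N u-\N\tilde u\in\C_j$ for all $j\le k$.
\end{enumerate}
A kernel $g$ is \emph{$k$-positive} if $g*\C_j\subset\C_j$ for all $j\le k$.
\end{defn}

For kernels, this is the variation diminishing property of P\'olya frequency functions of order $k$ \cite{Karlin}. Up to null sets, $1$-positive means nonnegative and $2$-positive means log-concave \cite{Ibr}. For rational systems, log-concavity can be tested with the compound system of \cite{GS19}. First-order lags are $k$-positive for every $k$. The next lemma records the familiar passage between sign changes and extrema.

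\begin{lem}\label{lem:inc}
A time-invariant, incrementally $k$-positive system is strongly unimodal of order $k$. If $u\mapsto g*u$ is strongly unimodal of order $k$, then $g$ is $k$-positive. If it is strongly unimodal, then $g$ is $2$-positive.
\end{lem}

Feedback paths will be monotone systems with a known linear bound.

\begin{defn}
For a filter $h$, the class $\M(h)$ consists of the maps $\Phi:\X\to\X$ with $\Phi(0)=0$ and
\begin{equation}\label{eq:class}
-h*(y-\tilde y)^-\le\Phi(y)-\Phi(\tilde y)\le h*(y-\tilde y)^+\qquad\text{for all }y,\tilde y\in\X.
\end{equation}
\end{defn}

For example, $h*f(y)$ and $f(h*y)$ define elements of $\M(\beta h)$ whenever $f(0)=0$ and $f$ has slopes in $[0,\beta]$. Sums and compositions of such maps are bounded by the sums and convolutions of their filters. Time-varying maps are allowed.

\section{Boundary value characterization of $k$-positivity}\label{sec:bvp}

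Let $K$ be triangular and $L=K^{-1}$. For a window $W$ and $0\le p\le|W|$, let $S$ and $E$ be the first and the last $p$ elements of $W$. The numbers
\[
\Delta_p(K;W)=\det K[E,S],\qquad \Delta_0=1,
\]
are the \emph{solid minors} of $K$. For $p<|W|$ we put $L^{(p)}=L[W\setminus S,W\setminus E]$, and likewise for other matrices. This matrix describes a boundary value problem for $Ly=u$: the first $p$ inputs are free and the last $p$ outputs must vanish. Jacobi's identity gives
\begin{equation}\label{eq:jacobi}
\Delta_p(K;W)=\det\big((-1)^pL^{(p)}\big)\big/\det L[W,W].
\end{equation}
If this number is nonzero, we define the \emph{Green's matrix} $\Gamma_p(K;W)=((-1)^pL^{(p)})^{-1}$. The inverse of $L^{(p)}$ is the Schur complement of $K[E,S]$ in $K[W,W]$. Therefore, for $t\in W\setminus E$ and $s\in W\setminus S$,
\begin{equation}\label{eq:green}
\Gamma_p(K;W)_{ts}=(-1)^p\big(K_{ts}-K[t,S]K[E,S]^{-1}K[E,s]\big)=\frac{\det K[\{t\}\cup E,S\cup\{s\}]}{\det K[E,S]}.
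\end{equation}
In particular, the lower left entry of $\Gamma_p$ is $\Delta_{p+1}/\Delta_p$.

\begin{defn}
A triangular matrix is \emph{$k$-regular} if its solid minors of order less than $k$ are positive and those of order $k$ are nonnegative.
\end{defn}

\begin{prop}[Maximum principles]\label{prop:max}
Every $k$-regular matrix is $k$-positive. A triangular matrix $K$ is $k$-regular if and only if $\Gamma_p(K;W)$ exists and is nonnegative for all $p<k$ and all windows with $|W|>p$.
\end{prop}

The first statement is a triangular form of Fekete's criterion. The second is useful because $L^{(p)}$ is linear in $L$.

\begin{cor}[Interval property]\label{cor:interval}
Let $L_0\le L\le L_1$ be triangular. If $L_0^{-1}$ and $L_1^{-1}$ are $k$-regular, then so is $L^{-1}$.
\end{cor}

To use this in continuous time we need a discretization that commutes with feedback, which sampling does not. For a kernel or filter $\mu$ and small $\eps>0$, let
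\[
\pi_l(t)=e^{-t/\eps}\frac{(t/\eps)^l}{l!},\qquad \mu^\eps_l=\int\pi_l\,d\mu\quad(l\ge0),\qquad \T_\mu=(\mu^\eps_{t-s})_{t,s\in\Z},
\]
with $\mu^\eps_l=0$ for $l<0$. The generating function of $g^\eps$ is $G((1-z)/\eps)$, so this is the backward Euler convolution quadrature \cite{Lubich}. It respects sums and products of transfer functions. Moment inequalities closely related to the first claim below go back to \cite{KPB}.

\begin{lem}\label{lem:poisson}
Let $g$ be a $k$-positive kernel. For all sufficiently small $\eps$, $\T_g$ is triangular and $k$-positive. Moreover, either $\T_g$ is $k$-regular, or $1/G$ is a polynomial of degree $n\le k-2$ and $\T_g$ is $(n+1)$-regular.
\end{lem}

This dichotomy removes the regularity assumption from Corollary~\ref{cor:interval} when the two bounds come from LTI systems.

\begin{prop}\label{prop:discrete}
Let $g$ and $r$ be $k$-positive kernels with $1/R=1/G+H$ for a filter $h$. For all sufficiently small $\eps$, on every window, $(\T_g^{-1}+D)^{-1}$ is $k$-positive whenever $0\le D\le\T_h$.
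\end{prop}

\section{Strongly unimodal Lur'e systems}\label{sec:lure}

Every loop considered below has a unique solution in $\X$ for each input in $\X$; see Appendix~\ref{app:limit}. Our first result says that two linear loops decide the behaviour of all nonlinear loops between them.

\begin{thm}[Two linear loops suffice]\label{thm:two}
Let $g$ be a kernel, $h$ a filter and $k\ge1$. The loop $y=g*(u-\Phi(y))$ is incrementally $k$-positive for every $\Phi\in\M(h)$ if and only if the kernels of $G$ and $G/(1+GH)$ are $k$-positive.
\end{thm}

For a Lur'e system this yields an exact test of the individual system. Let $f\in C^1(\R)$ with $\alpha=\inf f'$ and $\beta=\sup f'$ finite. The system $\N_\eta:u\mapsto y$ at the \emph{operating point} $\eta\in\R$ is
\begin{equation}\label{eq:lure}
y=g*\Big(u-h*\big(f(\eta+y)-f(\eta)\big)\Big).
\end{equation}
If $g\in L_1$, $G(0)\ne0$ and $h$ is finite, then $\eta$ is an equilibrium output for a suitable constant input, and $u,y$ are the deviations from this equilibrium. Let $r_\kappa$ be the kernel of $G/(1+\kappa GH)$, so that $r_{f'(\eta)}$ is the linearization of $\N_\eta$.

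\begin{thm}[Kalman's principle for unimodality]\label{thm:kalman}
For every kernel $g$, filter $h$, function $f$ as above and $k\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\N_\eta$ is strongly unimodal of order $k$ for every $\eta$.
\item[(ii)] $\N_\eta$ is incrementally $k$-positive for every $\eta$.
\item[(iii)] $r_{f'(\eta)}$ is $k$-positive for every $\eta$.
\item[(iv)] $r_\alpha$ and $r_\beta$ are $k$-positive.
\end{enumerate}
Moreover, all $\N_\eta$ are strongly unimodal if and only if $r_\alpha$ and $r_\beta$ are log-concave.
\end{thm}

For $f=0$ the last statement is Ibragimov's criterion. For rational $G$ and $H$, it reduces a nonlinear property to two applications of the state-space test of \cite{GS19}.

\begin{example}[Nonlinear spring]
The system $\ddot x+b\dot x+f(x)=u$ has $G=1/(s^2+bs)$ and $h=\delta_0$. It is strongly unimodal at every operating point if and only if $\sup f'\le b^2/4$. The overdamping condition found in \cite{GS19} for a linear spring therefore governs pulses of any amplitude, even if the spring has regions of negative stiffness.
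\end{example}

\section{Feedback around linear and non-linear cascades}\label{sec:cascade}

We now close a loop around the cascades of \cite{GS19}:
\begin{equation}\label{eq:loop}
x_0=u-\Phi_-(y)+\Phi_+(y),\qquad x_i=g_i*f_{i-1}(x_{i-1})\quad(1\le i\le m),\qquad y=f_m(x_m).
\end{equation}
Fix $\kappa_0,\dots,\kappa_m>0$ and filters $h_-,h_+$. The loop is \emph{admissible} if $\Phi_\pm\in\M(h_\pm)$ and each $f_i$ is nondecreasing and $\kappa_i$-Lipschitz with $f_i(0)=0$. Put
\[
\kappa=\kappa_0\cdots\kappa_m,\qquad G=G_1\cdots G_m,\qquad h_p=\begin{cases}h_-,&p\text{ odd},\\ h_+,&p\text{ even}.\end{cases}
\]
For rational $G$, let $\lambda_1,\dots,\lambda_n$ be its poles, with multiplicity and in order of decreasing real part, and let $\re\lambda_{n+1}=-\infty$.

\begin{thm}[Root locus characterization]\label{thm:locus}
Let $g_1,\dots,g_m$ be $k$-positive kernels with rational transfer functions, and suppose that no pole of one factor is a zero of another. Let $\mathcal P=\{1\le p\le k:h_p\ne0\}$. For each $p\in\mathcal P$, assume that $p\le n$ and that all $g_i$ are $(p+1)$-positive. The following are equivalent:
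\begin{enumerate}
\item[(i)] Every admissible loop is incrementally $k$-positive.
\item[(ii)] Every time-invariant admissible loop is strongly unimodal of order $k$.
\item[(iii)] The kernels of $\kappa G/(1+\kappa GH_-)$ and $\kappa G/(1-\kappa GH_+)$ are $k$-positive.
\item[(iv)] For every $p\in\mathcal P$ there is a real $\sigma_p$ with
\begin{equation}\label{eq:gain}
\re\lambda_{p+1}<\sigma_p<\re\lambda_p,\qquad \kappa\,|G(\sigma_p)|\,H_p(\sigma_p)\le1.
\end{equation}
\end{enumerate}
\end{thm}

Inhibition is thus limited by the odd gaps between the dominant poles, and excitation by the even gaps. The assumption of $(p+1)$-positivity goes beyond $k$-positivity only if $h_k\neq0$. No extra order is needed for negative feedback with even $k$, or for positive feedback with odd $k$. In particular, we obtain the feedback rule for the systems of \cite{GS19}.

\begin{cor}[Negative feedback]\label{cor:neg}
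Let $g_1,\dots,g_m$ be log-concave, with rational transfer functions and no cancellations. Let $h_+=0$ and $h_-\ne0$. The following are equivalent:
\begin{enumerate}
\item[(i)] Every time-invariant admissible loop is strongly unimodal.
\item[(ii)] The linear loop $\kappa G/(1+\kappa GH_-)$ is externally positive.
\item[(iii)] $1+\kappa G(\sigma)H_-(\sigma)=0$ for some $\sigma\in(\re\lambda_2,\re\lambda_1)$.
\end{enumerate}
\end{cor}

The feedback path only has to be monotone, and may itself create peaks. Under integral control, the critical gain is determined up to a factor $4/e$ by the static gain and the mean delay of the plant.

\begin{cor}[Integral control]\label{cor:int}
In Corollary~\ref{cor:neg}, let $G_1=1/s$, let $P=G_2\cdots G_m$ be stable, and let $h_-=\delta_\tau$. Suppose that the mean delay $T=\tau-P'(0)/P(0)$ is positive. If $\kappa P(0)T\le1/4$, then every time-invariant admissible loop is strongly unimodal. If $\kappa P(0)T>1/e$, then the linear loop of gain $\kappa$ is not even externally positive. Both constants are sharp.
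\end{cor}

\begin{example}[Delayed feedback]
Consider $\dot y(t)=u(t)-f(y(t-\tau))$ with $\tau>0$, $f\in C^1$, $f'\ge0$ and $0<\beta=\sup f'<\infty$. By Theorem~\ref{thm:kalman} and Corollary~\ref{cor:neg}, it is strongly unimodal at every operating point if and only if $\beta\tau\le1/e$. It never has this property of order $3$. Indeed, for $1/R_\beta=s+\beta e^{-s\tau}$, the third subdiagonal of $\T_{r_\beta}^{-1}$ is positive, so \eqref{eq:jacobi} gives a negative minor of order three. The order of this example is therefore finite.
\end{example}

\begin{example}[Firing rate model with mixed feedback]
Take a chain of three neurons as in \cite{GS19}, with $G=1/((s+1)(s+10)(s+19))$ and $h_\pm=\delta_0$. The maximum of $1/|G|$ on each of the first two gaps is $162\sqrt3$. Hence all time-invariant admissible loops are strongly unimodal exactly when $\kappa\le162\sqrt3\approx281$. This is not a stability condition. The inhibitory linear loop is stable for $\kappa<6380$, while the excitatory one is unstable for $\kappa>190$.
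\end{example}

\section{Concluding remarks}\label{sec:conc}

For a Lur'e system with a positive feedback filter, strong unimodality of any order at all operating points is decided by two linearizations. For the cascades of Theorem~\ref{thm:locus}, it is decided by one real inequality in each relevant gap between dominant poles. This adds a feedback rule to the results on serial and parallel interconnections in \cite{GS19}.

Theorem~\ref{thm:locus} is exact for the class of all admissible nonlinearities. An individual cascade, whose maximal slopes need not occur together, may tolerate a larger gain. Networks with overlapping loops and feedback filters of varying sign are not characterized here. Since the bound on Green's matrices in Lemma~\ref{lem:cascade} is compositional, it is a natural starting point for such networks.

\appendix
\section{Proofs}

For a Toeplitz matrix, $\Delta(j,N)$ denotes the solid minor with rows $N,\dots,N+j-1$ and columns $0,\dots,j-1$.

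\subsection{Proof to Lemma~\ref{lem:inc}}

Let $u\in\U_j$, and let $\delta>0$ be shorter than each of its nonempty monotone pieces. The difference $u(t)-u(t-\delta)$ has the sign of the piece whenever $[t-\delta,t]$ lies in one piece. It is monotone in $t$ while $[t-\delta,t]$ contains a turning point. Hence it belongs to $\C_j$. By time invariance, so does $y(t)-y(t-\delta)$, where $y=\N u$. Thus $\delta^{-1}\int_{t-\delta}^ty$ belongs to $\U_j$, and $\delta\to0$ gives $y\in\U_j$.

A signal is in $\C_j$ exactly when its primitive is in $\U_j$. So $g*\U_j\subset\U_j$ implies $g*\C_j\subset\C_j$, which proves the second claim.

For the third claim, assume $g*\C_2\subset\C_2$. If $v\ge0$, then $\pm v\in\C_2$, so $\pm g*v\in\C_2$ and $g*v$ has one sign. An approximate identity shows that $g$ has one sign. Suppose $g\le0$. Choose $v\ge0$ supported in $(0,b)$ and $t<b$ with $(g*v)(t)<0$. The input $v-cv(\cdot-b)$ lies in $\C_2$. For large $c$, its output is negative at $t$ and positive at $t+b$, a contradiction. Hence $g\ge0$. \qed

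\subsection{Proof to Proposition~\ref{prop:max} and Corollary~\ref{cor:interval}}

Let $K$ be $k$-regular. Call a minor with rows $i_1<\dots<i_p$ and columns $j_1<\dots<j_p$ \emph{nontrivial} if $i_l\ge j_l$ for all $l$. All other minors vanish. We claim that nontrivial minors are positive for $p<k$ and nonnegative for $p=k$. We use induction on $p$, and for fixed $p$ on $(i_p-i_1)+(j_p-j_1)$.

For solid minors the claim is the hypothesis. If the rows omit an index $i$ between $i_1$ and $i_p$, apply \eqref{eq:three} with
\[
(a,b,c)=(i_1,i,i_p),\quad I=\{i_2,\dots,i_{p-1}\},\quad J=\{j_1,\dots,j_p\},\quad J'=J\setminus\{j_p\}.
\]
The given minor is $[ac]$, and the induction hypothesis applies to the other five. Among these, $[a]$, $[b]$ and $[bc]$ are nontrivial. Hence $[ac]\ge0$, strictly if $p<k$. A gap in the columns is handled by reflecting $K$ in its antidiagonal. So $K$ is $k$-positive, and \eqref{eq:green} gives $\Gamma_p\ge0$ for $p<k$.

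Conversely, suppose that these Green's matrices exist and are nonnegative. Then $\Delta_p\ne0$ and $\Delta_{p+1}/\Delta_p\ge0$ for $p<\min(k,|W|)$. Also $\Delta_p>0$ when $|W|=p$. Induction from $\Delta_0=1$ shows that $K$ is $k$-regular.

For the corollary, recall Kuttler's argument. Let $A\le B\le C$ with $A^{-1},C^{-1}\ge0$. Put $x=A^{-1}\mathbf 1>0$ and $M=C^{-1}(C-B)\ge0$. Then $Mx\le x-C^{-1}\mathbf 1<x$, so $\rho(M)<1$ and $B^{-1}=\sum_{l\ge0}M^lC^{-1}\ge0$. Apply this to $B=(-1)^pL^{(p)}$, which lies between $(-1)^pL_0^{(p)}$ and $(-1)^pL_1^{(p)}$. \qed

\subsection{Proof to Lemma~\ref{lem:poisson}}

Put $a=g^\eps$. Since $g\ge0$ and $g\neq0$, we have $a_l>0$ for all $l\ge0$.

\emph{$k$-positivity.} Let $j\le k$, and let $v_1,\dots,v_j\in\X$ be nonnegative, with disjoint compact supports in increasing order. The kernel $\pi_l(t)$ is totally positive in $(l,t)$, so integration against it preserves each $\C_i$ \cite[Ch.~5]{Karlin}. The map $x\mapsto\big(\int\pi_l\,(g*\sum_i x_iv_i)\big)_l$ therefore preserves $\C_i$ for $i\le j$, and its matrix is $j$-positive. Let $v_i$ tend to the Dirac mass at $s_i$, where $0<s_1<\dots<s_j$. The entries of the matrix tend to
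\[
\int\pi_l(t+s_i)g(t)\,dt=e^{-s_i/\eps}\sum_{q=0}^la_{l-q}\frac{(s_i/\eps)^q}{q!}.
\]
Divide a minor of order $j$ by the Vandermonde determinant of the $s_i$ and let all $s_i\to0$. This shows that the minors of $\T_g$ with columns $0,\dots,j-1$ are nonnegative.

Specialize the complete symmetric functions to $a_l/a_0$. By the Jacobi--Trudi identity, the minors just considered are $a_0^j$ times the Schur functions with at most $j$ rows. A general minor of order $j$ is $a_0^j$ times a skew Schur function with at most $j$ rows. By the Littlewood--Richardson rule, it is a nonnegative combination of the former \cite[I.5, I.9]{Mac}. So $\T_g$ is $k$-positive.

\emph{Dichotomy.} Suppose that $\T_g$ is not $k$-regular. Choose first $j$ and then $N$ minimal with $\Delta(j,N)=0$. Then $2\le j\le k-1$ and $N\ge1$. Since $\Delta(j-1,N-1)>0$, the singular submatrix has a null vector $(x_0,\dots,x_{j-1})$ with $x_0=1$. The sequence $y=a*x$ vanishes at $N,\dots,N+j-1$. In any minor containing the columns $0,\dots,j-1$, column $0$ may be replaced by $y$.

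Take these $j$ columns and the rows $\{N,\dots,N+j-2\}\cup\{t\}$. Expansion along $y$ gives $y_t\ge0$ for $t<N$, and $(-1)^{j-1}y_t\ge0$ for $t\ge N+j$. The columns $0,\dots,j$ and the rows $N,\dots,N+j-1,t$ give $(-1)^jy_t\Delta(j,N-1)\ge0$ for $t\ge N+j$. Hence $y_t=0$ for all $t\ge N$.

So $\hat a=\hat y/\hat x$, where $\hat y$ is a polynomial with nonnegative coefficients. Thus $G$ is rational, and it is strictly proper of some order $n\le j-1$. If $n<j-1$, then $\Delta(j-1,N')=0$ for large $N'$, contrary to the choice of $j$. Hence $n=j-1\le k-2$, the matrix is $(n+1)$-regular, and $\hat y/\hat x$ is in lowest terms. If $Z$ is the numerator of $G$, then $\hat y(z)$ is a multiple of $Z((1-z)/\eps)$, and
\[
0\le\frac{y_1}{y_0}=-\frac{Z'(1/\eps)}{\eps Z(1/\eps)}.
\]
The right side tends to $-\deg Z$ as $\eps\to0$. For small $\eps$, this forces $Z$ to be constant. \qed

\subsection{Proof to Proposition~\ref{prop:discrete}}

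We have $\T_r^{-1}=\T_g^{-1}+\T_h$. If $\T_g$ and $\T_r$ are both $k$-regular, Corollary~\ref{cor:interval} applies.

Otherwise, by Lemma~\ref{lem:poisson}, one of $1/G$ and $1/R$ is a polynomial of degree $n\le k-2$. Let $\ell_j$ be the entry on the $j$th subdiagonal of the inverse of the other matrix. For $j>n$ we have $\ell_j=\pm h^\eps_j$, with a sign independent of $j$. By \eqref{eq:jacobi} with $|W|=j+1$, we also have $(-1)^j\ell_j\ge0$ for $j\le k$. Hence $h^\eps_{n+1}=0$ or $h^\eps_{n+2}=0$, and $h$ is a multiple of $\delta_0$.

Consequently $1/G$ and $1/R$ both have degree $n$, both matrices are $(n+1)$-regular, and $L=\T_g^{-1}+D$ vanishes below its $n$th subdiagonal. By Corollary~\ref{cor:interval}, $K=L^{-1}$ is $(n+1)$-positive.

Number the window from $1$, and consider a minor of $K$ with columns $1,\dots,q$, where $q>n$. The identities $e_i=\sum_{s=i}^{i+n}L_{si}Ke_s$ allow us to replace the first $q-n$ columns by the unit vectors $e_1,\dots,e_{q-n}$. This multiplies the minor by a positive number. The result is either zero or a minor of $K$ of order $n$, so it is nonnegative. By Proposition~\ref{prop:facts}(c), all minors of $K$ are nonnegative. \qed

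\subsection{Passage to continuous time}\label{app:limit}

Consider an admissible loop \eqref{eq:loop} with arbitrary kernels $g_i$. Choose $c>0$ so large that all the following integrals are finite and
\begin{equation}\label{eq:contr}
\kappa\,\big(H_-(c/2)+H_+(c/2)\big)\prod_i\int|g_i(t)|e^{-ct/2}dt\le\tfrac12 .
\end{equation}
On every interval $[0,t_*]$, the loop is then a contraction for $y$ in the norm $\max e^{-ct}|y(t)|$. This gives existence and uniqueness. Its discrete counterparts are the matrices
\begin{equation}\label{eq:matrices}
(I+KD)^{-1}K,\qquad K=\Lambda_m\T_{g_m}\Lambda_{m-1}\cdots\T_{g_1}\Lambda_0,\qquad -\T_{h_+}\le D\le\T_{h_-},
\end{equation}
with diagonal $0\le\Lambda_i\le\kappa_iI$. For small $\eps$, \eqref{eq:contr} bounds the diagonal of $KD$ by $1/2$ in modulus, so the inverse exists.

\begin{lem}\label{lem:limit}
If all matrices \eqref{eq:matrices} are $k$-positive for all small $\eps$ and on all windows, then the loop is incrementally $k$-positive. If $f_i$ is the identity, only $\Lambda_i=I$ needs to be considered.
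\end{lem}

\begin{proof}
Take two solutions with $u-\tilde u\in\C_j$, $j\le k$. Put $w=y-\tilde y$ and $\psi_\pm=\Phi_\pm(y)-\Phi_\pm(\tilde y)$. By \eqref{eq:class},
\[
\psi_\pm=\operatorname{median}\big(-h_\pm*w^-,\ \psi_\pm,\ h_\pm*w^+\big).
\]
Write the increment of each $f_i$ other than the identity in the same way, with the filter $\kappa_i\delta_0$ acting on the increment of $x_i$. Regard $u-\tilde u$ and the middle arguments of all medians as given signals. Then $w$ solves an equation $w=F(w)$ built from convolutions and medians.

Define $F_\eps$ on the grid $\eps\Z\cap[0,t_*]$ by sampling the given signals and replacing each kernel or filter $\mu$ by $\mu^\eps$. If $c\eps\le1$, then
\[
\sum_le^{-c\eps l}\pi_l(t)=\exp\big(-t(1-e^{-c\eps})/\eps\big)\le e^{-ct/2}.
\]
So by \eqref{eq:contr}, $F_\eps$ is a $\frac12$-contraction in the norm $\max_le^{-c\eps l}|w_l|$. Let $w_\eps$ be its fixed point.

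For $v\in\X$, the discrete convolution of $\mu^\eps$ with the samples of $v$ equals, at a grid point $t'$,
\[
\int\mathbb E\,v(t'-\eps Y_t)\,d\mu(t),
\]
where $Y_t$ is Poisson distributed with mean $t/\eps$. For each $t$, the integrand tends to $v(t'-t)$ uniformly in $t'\le t_*$, because $v$ is bounded and uniformly continuous on $(-\infty,t_*]$. It is bounded by a constant times $\mathbb P(\eps Y_t\le t_*)\le e^{ct_*}e^{-ct/2}$. By dominated convergence, the discrete convolution approximates $\mu*v$ uniformly. Hence the samples of $w$ satisfy the discrete equation up to an error that tends to zero. By contraction, $w_\eps$ approximates $w$ uniformly on the grid.

As $D'$ ranges over $0\le D'\le\T_h$, the $l$th entry of $D'x$ ranges over the whole interval $[-(\T_hx^-)_l,(\T_hx^+)_l]$, independently for each $l$. At the fixed point, each discrete median is therefore the action of such a matrix on its input. It follows that $w_\eps$ is the image of the sampled $u-\tilde u$ under a matrix \eqref{eq:matrices}. Thus $w_\eps\in\C_j$. Letting $\eps\to0$ and then $t_*\to\infty$ gives $w\in\C_j$.
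\end{proof}

\subsection{Proof to Theorems~\ref{thm:two} and~\ref{thm:kalman}}

In Theorem~\ref{thm:two}, necessity follows from the choices $\Phi=0$ and $\Phi(y)=h*y$. Sufficiency follows from Proposition~\ref{prop:discrete} and Lemma~\ref{lem:limit}, with $m=1$, $f_0=f_1=\mathrm{id}$, $h_-=h$ and $h_+=0$.

We turn to Theorem~\ref{thm:kalman}. Lemma~\ref{lem:inc} gives (ii)$\Rightarrow$(i).

Assume (i), and let $u\in\U_j$ with $j\le k$. The signals $y_\delta=\delta^{-1}\N_\eta(\delta u)$, $\delta>0$, lie in $\U_j$. They are uniformly bounded on compact intervals, since $f$ is Lipschitz. They satisfy $y_\delta=r_{f'(\eta)}*(u-h*e_\delta)$, where
\[
e_\delta=\delta^{-1}\big(f(\eta+\delta y_\delta)-f(\eta)\big)-f'(\eta)y_\delta
\]
tends to zero locally uniformly as $\delta\to0$. Hence $r_{f'(\eta)}*u\in\U_j$, and Lemma~\ref{lem:inc} gives (iii).

Since $r_\kappa*v$ depends continuously on $\kappa$ and $\C_j$ is closed, (iii) implies (iv).

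Assume (iv). Equation \eqref{eq:lure} is equivalent to $y=r_\alpha*(u-\Phi(y))$, where
\[
\Phi(y)=h*\big(f(\eta+y)-f(\eta)-\alpha y\big)
\]
belongs to $\M((\beta-\alpha)h)$. As $1/R_\beta=1/R_\alpha+(\beta-\alpha)H$, Theorem~\ref{thm:two} gives (ii).

Finally, if the $\N_\eta$ are only assumed to be strongly unimodal, the same linearization and the last claim of Lemma~\ref{lem:inc} give (iii) for $k=2$. \qed

\subsection{Green's matrices of cascades}

The first lemma says that Green's matrices grow when the boundary conditions are moved outwards.

\begin{lem}\label{lem:mono}
Let $B$ be $(p+1)$-positive. Let $E\le E'$ and $S'\le S$ be sets of $p$ rows and $p$ columns, compared elementwise in increasing order. Suppose that $t<\min E$, $s>\max S$, and that both denominators below are positive. Then
\[
\frac{\det B[\{t\}\cup E,S\cup\{s\}]}{\det B[E,S]}\le\frac{\det B[\{t\}\cup E',S'\cup\{s\}]}{\det B[E',S']}.
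\]
\end{lem}

\begin{proof}
By Proposition~\ref{prop:facts}(b), we may assume that all minors of order at most $p+1$ are positive. Change $E$ into $E'$ one element at a time, starting with the largest. When $b$ is replaced by $c>b$, apply \eqref{eq:three} with $a=t$, with the other $p-1$ rows as $I$, and with $J=S\cup\{s\}$, $J'=S$. It gives $[ac]/[c]\ge[ab]/[b]$. The columns are treated in the same way after reflection in the antidiagonal.
\end{proof}

\begin{lem}\label{lem:lti}
Let $\T=(a_{t-s})$ be triangular and $(q+1)$-positive. Suppose that $\hat a$ is rational, with exactly $q$ poles in $|z|<z_0$ and none on $|z|=z_0$. Let $(-1)^q\gamma_l$ be its Laurent coefficients on this circle. As $W\uparrow\Z$, eventually $\Delta_q(\T;W)>0$, and $\Gamma_q(\T;W)_{ts}\to\gamma_{t-s}$. In particular, $\gamma\ge0$ and $\hat\gamma(z_0)=(-1)^q\hat a(z_0)=|\hat a(z_0)|$.
\end{lem}

\begin{proof}
The case $q=0$ is trivial. Otherwise, partial fractions give
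\[
a_l=cA^lb+(-1)^q\gamma_l\qquad(l\in\Z),
\]
where $(A,b,c)$ is minimal of order $q$ and the eigenvalues of $A$ exceed $1/z_0$ in modulus. Thus $\gamma_l=O(z_0^{-l})$ and $A^{-N}=o(z_0^N)$ as $N\to\infty$. The matrix $\mathsf O$ with rows $cA^i$ and the matrix $\mathsf C$ with columns $A^{-i}b$, $0\le i<q$, are invertible. Let $E$ start at $N$ and $S$ at $-N'$. As $N,N'\to\infty$,
\[
A^{-N}\mathsf O^{-1}\T[E,S]\mathsf C^{-1}A^{-N'}\to I,\qquad \T[t,S]\mathsf C^{-1}A^{-N'}\to cA^t,\qquad A^{-N}\mathsf O^{-1}\T[E,s]\to A^{-s}b .
\]
So $\T[E,S]$ is eventually invertible, and the Schur complement in \eqref{eq:green} tends to $a_{t-s}-cA^{t-s}b=(-1)^q\gamma_{t-s}$.
\end{proof}

\begin{lem}\label{lem:cascade}
Let $\T_1,\dots,\T_m$ be $(p+1)$-positive matrices as in Lemma~\ref{lem:lti}, with a common $z_0$, generating functions $\hat a_i$, and pole counts $q_1+\dots+q_m=p$. On a window $W$ with $|W|>p$, let $K=\Lambda_m\T_m\cdots\T_1\Lambda_0$, where the $\Lambda_i\le\kappa_iI$ are positive diagonal matrices. If $\Delta_p(K;W)>0$, then
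\[
\sum_{s\in W\setminus S}\Gamma_p(K;W)_{ts}\,z_0^{-s}\le\kappa\prod_i|\hat a_i(z_0)|\;z_0^{-t}\qquad(t\in W\setminus E).
\]
\end{lem}

\begin{proof}
We give each block its own boundary conditions. Let $W'$ be a window extending far beyond $W$ on both sides, and let $S_i$ and $E_i$ be its first and last $q_i$ elements. The matrix $B_i=\T_i[W\cup E_i,S_i\cup W]$ is $(p+1)$-positive.

Start with a vector whose components are grouped as $(S_m,\dots,S_1,W)$. Apply $\Lambda_0$ to the group $W$ and then $B_1$ to the adjacent groups $(S_1,W)$. The result is grouped as $(S_m,\dots,S_2,W,E_1)$. Continue with $\Lambda_1$, $B_2$, and so on up to $\Lambda_m$. Each step is a direct sum of a $(p+1)$-positive matrix with identities. The product $B$ is therefore $(p+1)$-positive. Its columns are $(S',W)$ and its rows are $(W,E')$, where $S'=(S_m,\dots,S_1)$ and $E'=(E_m,\dots,E_1)$. Moreover, $B[W,W]=K$.

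The matrix $B[E',S']$ is block triangular with diagonal blocks $\T_i[E_i,S_i]$. By Lemma~\ref{lem:lti}, its determinant is positive for large $W'$. Its Schur complement in $B$ is the map on $W$ obtained by choosing the inputs on $S'$ so that the outputs on $E'$ vanish. This can be done one block at a time. The Schur complement is therefore
\[
(-1)^p\Lambda_m\Gamma^{m}\cdots\Gamma^{1}\Lambda_0,\qquad \Gamma^i=\Gamma_{q_i}(\T_i;W')[W,W].
\]
Lemma~\ref{lem:mono}, applied to $B$, gives $\Gamma_p(K;W)_{ts}\le(\Lambda_m\Gamma^{m}\cdots\Gamma^{1}\Lambda_0)_{ts}$. Now let $W'\uparrow\Z$. By Lemma~\ref{lem:lti}, the limit of $\Gamma^i$ is nonnegative and maps the vector $(z_0^{-s})_{s\in W}$ to at most $|\hat a_i(z_0)|$ times itself.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:locus}}

Lemma~\ref{lem:inc} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii), since both linear loops are admissible. In the remaining two implications we use the following identity. If $L=K^{-1}-(-1)^pD$ and $\Gamma=\Gamma_p(K;W)$, then
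\begin{equation}\label{eq:factor}
(-1)^pL^{(p)}=\Gamma^{-1}\big(I-\Gamma D^{(p)}\big).
\end{equation}

\medskip\noindent\textbf{(iv)$\Rightarrow$(i).} For $p\in\mathcal P$, put $\zeta_p=1-\eps\sigma_p$. A pole $\lambda$ of $G_i$ becomes the pole $1-\eps\lambda$ of the generating function of $g_i^\eps$. For small $\eps$, this point lies strictly inside the circle $|z|=\zeta_p$ if $\re\lambda>\sigma_p$, and strictly outside otherwise. As there are no cancellations, the blocks have exactly $p$ poles inside the circle in total.

By Lemma~\ref{lem:limit}, it suffices to prove that the matrices \eqref{eq:matrices} are $k$-positive. Since this is a closed condition, we may make three changes. We take the $\Lambda_i$ invertible. We replace $D$ by $\theta D$ with $0<\theta<1$. Finally, we append to $K$ one more Toeplitz block, with generating function $(1-\delta z)^{-k}$. Here $\delta>0$ is so small that $\delta\zeta_p<1$ and $\theta(1-\delta\zeta_p)^{-k}<1$ for all $p\in\mathcal P$.

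The minors of the new block are skew Schur functions of $k$ variables equal to $\delta$. They are nonnegative, and the solid ones of order at most $k$ are positive. By the Cauchy--Binet formula, all solid minors of the modified $K$ of order at most $k$ are positive. Put
\[
L_-=K^{-1}+\theta\T_{h_-},\qquad L_+=K^{-1}-\theta\T_{h_+}.
\]
Both are triangular for small $\eps$, by \eqref{eq:contr}. Since $L_+\le K^{-1}+\theta D\le L_-$, Corollary~\ref{cor:interval} reduces the claim to the $k$-regularity of $L_-^{-1}$ and $L_+^{-1}$.

Let $p\in\mathcal P$ and $|W|>p$. Let $L=L_-$ if $p$ is odd and $L=L_+$ if $p$ is even. The matrix $K$ is $(p+1)$-positive, so $\Gamma=\Gamma_p(K;W)\ge0$. The generating function of $h_p^\eps$ takes the value $H_p(\sigma_p)$ at $\zeta_p$. Lemma~\ref{lem:cascade} and \eqref{eq:gain} therefore give
\[
\rho\big(\theta\,\Gamma\,\T_{h_p}^{(p)}\big)\le\theta(1-\delta\zeta_p)^{-k}\,\kappa|G(\sigma_p)|H_p(\sigma_p)<1 .
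\]
By \eqref{eq:factor} and \eqref{eq:jacobi}, $\Delta_p(L^{-1};W)>0$. By the Neumann series, $\Gamma_p(L^{-1};W)\ge\Gamma$. Comparing lower left entries gives $\Delta_{p+1}(L^{-1};W)>0$ if $p<k$.

If $h_-\ne0$, then $\mathcal P$ contains all odd $p\le k$, so all solid minors of $L_-^{-1}$ of orders $1,\dots,k$ are positive. If $h_+\ne0$, the even $p$ cover the orders $2,\dots,k$ for $L_+^{-1}$. Order $1$ follows from $L_+^{-1}=\sum_{l\ge0}(\theta K\T_{h_+})^lK\ge K$. If one of the filters vanishes, the corresponding inverse is $K$ itself. This proves (i).

\medskip\noindent\textbf{(iii)$\Rightarrow$(iv).} Fix $p\in\mathcal P$. If $p=n$ and $h_p$ is a multiple of $\delta_0$, then \eqref{eq:gain} holds for all sufficiently negative $\sigma_p$. We exclude this case. Fix $\eps$ small enough for Lemma~\ref{lem:poisson} and Proposition~\ref{prop:discrete}, and such that the poles of $G$ satisfy
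\begin{equation}\label{eq:order}
\re\lambda>\re\lambda'\ \Longrightarrow\ |1-\eps\lambda|<|1-\eps\lambda'| .
\end{equation}
Put $a=\kappa(g_1*\dots*g_m)^\eps$, $K=(a_{t-s})$ and $d=h_p^\eps$. Since $n\ge p$, Lemma~\ref{lem:poisson} shows that $K$ is $(p+1)$-regular.

\emph{Step 1: a bound on every window.} Let $M_W=\Gamma_p(K;W)\T_{h_p}^{(p)}\ge0$. By (iii) and Proposition~\ref{prop:discrete}, $(K^{-1}-(-1)^pD)^{-1}$ is $k$-positive whenever $0\le D\le\T_{h_p}$. Hence \eqref{eq:jacobi} and \eqref{eq:factor} give $\det(I-\Gamma D^{(p)})\ge0$. Take for $D$ the matrix $\T_{h_p}$ with any set of columns replaced by zero. This shows that all principal minors of $I-M_W$ are nonnegative. So $\det(xI+I-M_W)>0$ for $x>0$, and the Perron--Frobenius theorem gives $\rho(M_W)\le1$.

\emph{Step 2: the Green's function on $\Z$.} By Lemma~\ref{lem:mono} and translation invariance, $\Gamma_p(K;W)_{ts}$ increases to a limit $\gamma_{t-s}\in[0,\infty]$ as $W\uparrow\Z$. The entries $(N,p)$ and $(0,N+p)$ for $W=\{0,\dots,N+p\}$ give
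\begin{equation}\label{eq:corners}
\gamma_{N-p}\ge\frac{\Delta(p+1,N)}{\Delta(p,N+1)},\qquad \gamma_{-N-p}\ge\frac{a_0^2\,\Delta(p-1,N)}{\Delta(p,N+1)}>0 .
\end{equation}
Let $z_1,\dots,z_n$ be the poles of $\hat a$, with multiplicity and in order of increasing modulus. Hadamard's theorem on the radii of meromorphy \cite{Had}, which allows equal moduli, states that
\begin{equation}\label{eq:had}
\limsup_{N\to\infty}|\Delta(j,N)|^{1/N}=|z_1\cdots z_j|^{-1}\qquad(0\le j\le n).
\end{equation}

Put $\mu=\gamma*d$. As $d_0>0$, \eqref{eq:corners} shows that $\mu$ is positive at some negative index. It is also positive at some positive index. For $p<n$ this follows from \eqref{eq:corners} and \eqref{eq:had}. For $p=n$ it holds because $d_l>0$ for all $l\ge0$.

The diagonal entries of the powers of $M_W$ are at most $1$. By monotone convergence, the convolution powers of $\mu$ satisfy $(\mu^{*j})_0\le1$ for all $j$. Let $0\le\nu\le\mu$ be finite and finitely supported, with mass on both sides of $0$. Then $\hat\nu$ attains its minimum over $(0,\infty)$ at some $z$. The probabilities $\nu_lz^l/\hat\nu(z)$ have mean zero, so they define a recurrent random walk. Hence $\sum_j(\nu^{*j})_0\,\hat\nu(z)^{-j}=\infty$, which forces $\hat\nu(z)\le1$.

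Along a sequence $\nu\uparrow\mu$, the sets $\{z>0:\hat\nu(z)\le1\}$ are therefore nonempty, compact and nested. A common point $z_0=1-\eps\sigma$ satisfies
\begin{equation}\label{eq:z0}
\hat\gamma(z_0)\,H_p(\sigma)=\hat\gamma(z_0)\,\hat d(z_0)\le1 .
\end{equation}
In particular, $\hat\gamma(z_0)<\infty$.

\emph{Step 3: identification of $\gamma$.} Write $\hat a=\hat y/\hat x$ with coprime polynomials. By \eqref{eq:green}, $(-1)^p\Gamma_p(K;W)_{t0}-a_t$ is a linear combination of the sequences $t\mapsto a_{t-s}$, $s\in S$. Convolution with $x$ turns these into $y_{t-s}$, which vanishes for fixed $t$ once $S$ is far enough to the left. In the limit, $(-1)^p\,x*\gamma=y$ on $\Z$. Thus $(-1)^p\hat x\hat\gamma=\hat y$ on $|z|=z_0$. By coprimeness, $\hat a$ has no pole on this circle, and $(-1)^p\gamma$ is its Laurent sequence there. So $\hat\gamma(z_0)=\kappa|G(\sigma)|$, and \eqref{eq:z0} is the inequality in \eqref{eq:gain}.

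\emph{Step 4: location of $\sigma$.} Let $\varrho_1<|z|<\varrho_2$ be the annulus of convergence of $\hat\gamma$. It contains the circle $|z|=z_0$. Clear the denominators in \eqref{eq:corners}, take $N$th roots and use \eqref{eq:had}. This gives $|z_p|\le\varrho_1$ and, if $p<n$, $|z_{p+1}|\ge\varrho_2$. Hence exactly $p$ poles of $G$ satisfy $|1-\eps\lambda|<1-\eps\sigma$, and these have $\re\lambda>\sigma$.

If $p<n$, then $\varrho_2<\infty$. Since $\gamma\ge0$, Pringsheim's theorem shows that $\varrho_2$ is a pole of $\hat a$. So $\varrho_2=1-\eps\lambda'$ for a real pole $\lambda'<\sigma$ of $G$. The $n-p$ remaining poles satisfy $|1-\eps\lambda|\ge1-\eps\lambda'$, and \eqref{eq:order} gives $\re\lambda\le\lambda'<\sigma$. Thus $\re\lambda_{p+1}<\sigma<\re\lambda_p$. \qed

\subsection{Proof to Corollaries~\ref{cor:neg} and~\ref{cor:int}}

In Corollary~\ref{cor:neg}, Theorem~\ref{thm:locus} applies with $k=1$ and with $k=2$, and $\mathcal P=\{1\}$ in both cases. Together with the last claim of Lemma~\ref{lem:inc}, it shows that (i) and (ii) are each equivalent to \eqref{eq:gain} for $p=1$. Clearly (iii) implies \eqref{eq:gain}.

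Conversely, assume \eqref{eq:gain}. Then $\lambda_1$ is real, because it is the only pole to the right of $\sigma_1$. Lemma~\ref{lem:lti} shows that $G\le0$ on $(\re\lambda_2,\lambda_1)$. The function $\kappa|G|H_-$ is continuous on $[\sigma_1,\lambda_1)$ and tends to infinity at $\lambda_1$. It therefore takes the value $1$, which gives (iii).

In Corollary~\ref{cor:int}, $P(s)e^{-s\tau}/P(0)$ is the Laplace transform of a random variable $Y\ge0$ with mean $T$. It has a log-concave density, or is constant if $m=1$. Hence $\mathbb E\,Y^j\le j!\,T^j$ \cite{KPB}, so that
\[
\mathbb E\,e^{xY}\le(1-xT)^{-1}\qquad(0\le x<1/T).
\]
In particular, $\re\lambda_2\le-1/T$, while $\lambda_1=0$. With $\sigma_1=-x$, condition \eqref{eq:gain} reads $\kappa P(0)\,\mathbb E\,e^{xY}\le x$. It holds for $x=1/(2T)$ if $\kappa P(0)T\le1/4$. Conversely, by Jensen's inequality it implies $\kappa P(0)\le xe^{-xT}\le1/(eT)$. The first bound is exact for $P=1/(Ts+1)$ and $\tau=0$. The second is exact for $P=1$ and $\tau=T$. \qed

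\end{document}
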